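\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\hat{\mathbb E}}
\newcommand{\tE}{\tilde E}
\newcommand{\LL}{\mathbb L}
\newcommand{\CC}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
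\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A first-order maximum principle for singular forward-backward stochastic Volterra equations under volatility ambiguity with nonconvex control domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} We prove a first-order maximum principle for stochastic Volterra equations driven by a non-degenerate $G$-Brownian motion. The control domain is any Borel set, the drift kernel is in $L^1$, the diffusion kernel is in $L^2$, and the cost is given by a backward Volterra equation. The coefficients are $C^1$, subject to growth and continuity conditions. Controls lie in a weighted $M_G$ space, with moments of order greater than two if the generator depends on $z$. The necessary condition holds on the Clarke tangent cone, and becomes a global minimum condition when the control enters only the $ds$-terms. The multiplier is a family of worst-case measures linked by a renewal equation. Examples show that this family cannot be replaced by one law, nor the Clarke cone by the adjacent cone. The condition is sufficient for convex problems whose generator is nondecreasing in $y$. The maximum principle of Zhao and Hu is a special case.

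\section{Introduction}

Let $W$ be a standard Brownian motion. The stochastic Volterra integral equation (SVIE)
\[
X(t)=\phi(t)+\int_0^tb(t,s,X(s))\,ds+\int_0^t\sigma(t,s,X(s))\,dW_s
\]
describes a state with memory. In fractional and rough models its coefficients blow up at $s=t$. The adjoint of a controlled SVIE is a backward SVIE (BSVIE), as shown by Yong \cite{Yong}. BSVIEs also describe recursive costs with time-inconsistent preferences. Maximum principles for such costs were proved by Shi, Wang and Yong \cite{SWY} for convex control domains, and by Wang and Zhang \cite{WZ} for closed ones, using adjacent cones. Wang and Zheng \cite{WZh} treated singular kernels on convex domains. Spike variations were developed by Wang and Yong \cite{WY} and, for singular kernels, by Hamaguchi \cite{Ham}. All these works use a single probability.

Peng's $G$-expectation \cite{Peng} models uncertain volatility through a non-dominated set of laws \cite{DHP}. In this framework backward SDEs were solved in \cite{HJPS}, and forward and backward Volterra equations in \cite{ZLH,ZHb}. Hu and Ji \cite{HJ} proved a maximum principle for $G$-SDEs with recursive cost and convex control domain. Li and Hu \cite{LH} considered weakly coupled systems, also on convex domains, and relaxed controls of $G$-SDEs are studied in \cite{BRK}. The closest work to ours is that of Zhao and Hu \cite{ZH}. Their necessary and sufficient conditions for $G$-SVIEs require a convex control domain, nonsingular coefficients continuous in $t$, and a non-recursive cost $\E[\varphi(X(T))+\int_0^Tg\,ds]$.

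This paper removes these three restrictions from the necessary condition. With summation over repeated indices, the state equation is
\begin{equation}\label{fw}
\begin{aligned}
X(t)=\phi(t)&+\int_0^tk_1(t-s)\big[b(t,s,X(s),u(s))\,ds+h^{ij}(t,s,X(s),u(s))\,d\langle B^i,B^j\rangle_s\big]\\
&+\int_0^tk_2(t-s)\sigma^i(t,s,X(s),u(s))\,dB^i_s,
\end{aligned}
\end{equation}
where $k_1\in L^1(0,T)$ and $k_2\in L^2(0,T)$. The cost is $J(u)=Y(0)$, where
\begin{equation}\label{bw}
\begin{aligned}
Y(t)=\psi(t,X(T))&+\int_t^Tf(t,s,X(s),u(s),Y(s),Z(t,s))\,ds\\
&-\int_t^TZ(t,s)\cdot dB_s-\big(K(t,T)-K(t,t)\big)
\end{aligned}
\end{equation}
and each $K(t,\cdot)$ is a decreasing $G$-martingale. Under assumptions (H1)--(H4) of Section 3 we prove the following.
\begin{itemize}
\item For any Borel control domain, an optimal control satisfies a pointwise variational inequality on the Clarke tangent cone. If $h$ and $\sigma$ do not depend on $u$, it minimizes the Hamiltonian (Theorem \ref{main}). For a non-recursive cost these statements hold under one worst-case law (Corollary \ref{cor}).
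\item For a recursive Volterra cost one law is not enough, in contrast with \cite{HJ,ZH}. The multiplier may have to contain a continuum of mutually singular laws (Example \ref{ex1}).
\item The adjacent-cone condition of \cite{WZ} fails under ambiguity, and so does the global minimum condition when $h$ is controlled (Example \ref{ex2}).
\item For convex problems with $f_y\ge0$, the necessary condition is sufficient (Theorem \ref{suff}).
\end{itemize}
No second-order condition of Peng's type is claimed.

There are two main difficulties. First, each $Y(t)$ is a separate worst-case value, which enters the earlier ones with a weight of either sign. We construct the corresponding measures generation by generation and pass to the limit in a renewal equation. Second, admissible controls are quasi-continuous, so measurable selections of tangent vectors are not admissible directions. We therefore allow all elementary directions and charge a penalty for leaving the domain. Selections are made only after the multiplier is fixed.

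The scheme of linearization, weak convergence and minimax comes from \cite{HJ,ZH}. The duality argument follows \cite{Yong,ZH}, and the use of tangent cones follows \cite{WZ}. Penalization by the distance function is due to Clarke \cite{Cl}, and the rapidly switching variations are the classical chattering construction.

Section 2 collects preliminaries, and Section 3 formulates the problem. Section 4 contains the maximum principle and the examples. Section 5 treats sufficiency.

\section{Preliminaries}

\subsection{$G$-expectation}

Let $\Omega=C_0([0,T];\R^d)$, with canonical process $B$ and raw filtration $(\cF_t)$. Fix a compact convex set $\Sigma$ of positive definite matrices and put $G(A)=\frac12\max_{\gamma\in\Sigma}\operatorname{tr}(\gamma A)$. The notation $\E$, $\E_t$, $Lip(\Omega_t)$, $L^q_G(\Omega_t)$, $M_G^q$, $H_G^q$, $S_G^q$ is that of \cite{HJPS}, and $L_G^q=L_G^q(\Omega_T)$. The $q$-th powers of the norms of $M_G^q$, $H_G^q$ and $S_G^q$ are $\E\int_0^T|\eta|^qds$, $\E(\int_0^T|\eta|^2ds)^{q/2}$ and $\E\sup_s|\eta_s|^q$.

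For $a\ge0$, let $\cQ_a$ be the set of laws under which $B-\int_0^\cdot e\,ds$ is a martingale for some progressive $e$ with $|e|\le a$, and $d\langle B\rangle_s=\gamma_sds$ with $\gamma_s\in\Sigma$. Put $\cP=\cQ_0$. We use the following standard facts.

Each $\cQ_a$ is convex and weakly compact \cite{EK}. For $\xi\in L_G^1$ we have $\E\xi=\max_{P\in\cP}E_P\xi$ and $E_P[\xi|\cF_t]\le\E_t\xi$, and $t\mapsto\E_t\xi$ is continuous in $L_G^1$ \cite{DHP,DNS,Peng}. By Girsanov's theorem, a law $Q\in\cQ_a$ with drift $e$ has density $\mathcal E(\int\gamma^{-1}e\cdot dB)_T$ with respect to a law $P_Q\in\cP$. Every moment of this density and of its inverse is bounded uniformly in $Q\in\cQ_a$.

\begin{theorem}[{\cite[Theorem 2.13 and Sections 3--4]{HJPS}}]\label{bsde}
Let $1<\alpha<\alpha'$ and $\xi\in L_G^{\alpha'}$. Let $g(s,z)$ be $L$-Lipschitz in $z$, with $g(\cdot,z)\in M_G^{\alpha'}$. Then
\[
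y_t=\xi+\int_t^Tg(s,z_s)\,ds-\int_t^Tz_s\cdot dB_s-(K_T-K_t)
\]
has a unique solution with $y\in S_G^\alpha$, $z\in H_G^\alpha$, and $K$ a decreasing $G$-martingale with $K_0=0$, $K_T\in L_G^\alpha$. For a second set of data $(\xi',g')$,
\begin{align}
|y_t-y'_t|^\alpha&\le C\,\E_t\Big[|\xi-\xi'|^\alpha+\int_t^T|g(s,z'_s)-g'(s,z'_s)|^\alpha ds\Big],\label{esty}\\
\|z-z'\|_{H_G^\alpha}&\le C'\big(\|y-y'\|_{S_G^\alpha}+\|y-y'\|_{S_G^\alpha}^{1/2}\big).\notag
\end{align}
Here $C'$ stays bounded when $\xi,\xi'$ are bounded in $L_G^{\alpha'}$ and $g(\cdot,0),g'(\cdot,0)$ in $M_G^{\alpha'}$. Moreover, $\E\sup_t\E_t|\eta|^\alpha\to0$ as $\eta\to0$ in $L_G^{\alpha'}$.
\end{theorem}

\subsection{Stochastic Volterra integrals with singular kernels}

Let $E$ be $[0,T]$ or $\Delta=\{(t,s):0\le s<t\le T\}$. Write $s$ for the last coordinate, and let $\pi$ be a finite Borel measure on $E$. A field on $E\times\Omega$ is \emph{elementary} if it is a finite sum $\sum 1_{A_i}\xi_i$, where $A_i\subset E$ is Borel, $\xi_i\in Lip(\Omega_{s_i})$, and $s\ge s_i$ on $A_i$. Set
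\[
\|\eta\|_{P,q}=\Big(E_P\int_E|\eta|^qd\pi\Big)^{1/q},\qquad \|\eta\|_q=\sup_{P\in\cP}\|\eta\|_{P,q}.
\]
Let $\LL^q(\pi)$ be the completion of the elementary fields under $\|\cdot\|_q$. Thus $\LL^q(ds)=M_G^q$ and $\LL^q(\delta_T)=L_G^q$.

\begin{lemma}\label{sup}
Let $D\subset\R^N$ and $r,q_1,\dots,q_N\ge1$. Suppose that $\Phi(\cdot,\theta)\in\LL^r(\pi)$ for each $\theta\in D$, and that $\Phi$ is uniformly continuous in $\theta$ on bounded sets, uniformly on $E\times\Omega$. Suppose also that $|\Phi|^r\le|\Phi_0|^r+C\sum|\theta_i|^{q_i}$ with $\Phi_0\in\LL^r(\pi)$. Then $\Theta\mapsto\Phi(\cdot,\Theta)$ maps the $D$-valued elements of $\prod_i\LL^{q_i}(\pi)$ continuously into $\LL^r(\pi)$.
\end{lemma}

\begin{proof}
Choose finitely many Lipschitz functions $\chi_j\ge0$, supported in $\delta$-balls around points $\theta^j\in D$, with $\sum\chi_j\le1$ and equality on $D\cap\{|\theta|\le R\}$. The assertion holds for $\Phi^{R,\delta}=\sum\chi_j(\theta)\Phi(\cdot,\theta^j)$, as one sees by approximating each $\Phi(\cdot,\theta^j)$ by elementary fields.

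Let $\Theta^n\to\Theta$. Elementary fields are bounded and dense, so $|\Phi_0|^r$ and $|\Theta_i^n|^{q_i}$ are uniformly integrable for $\pi\otimes P$, uniformly in $n$ and $P$. Hence $\Phi^{R,\delta}(\cdot,\Theta^n)\to\Phi(\cdot,\Theta^n)$ in norm, uniformly in $n$, as $\delta\to0$ and then $R\to\infty$. The same holds for $\Theta$, and the lemma follows.
\end{proof}

Fix $\beta\ge1$ and $L\ge1$. For a progressive field $\eta=(\eta_b,\eta_h^{ij},\eta_\sigma^i)$ on $\Delta$, put
\[
\cI[\eta](t)=\int_0^tk_1(t-s)\big[\eta_b(t,s)\,ds+\eta_h^{ij}(t,s)\,d\langle B^i,B^j\rangle_s\big]+\int_0^tk_2(t-s)\eta^i_\sigma(t,s)\,dB^i_s.
\]
By the Jensen and Burkholder inequalities there is $C_0$ such that $\kappa=C_0(|k_1|+k_2^2)$ satisfies
\[
E_P|\cI[\eta](t)|^q\le(2L)^{-q}\int_0^t\kappa(t-s)E_P|\eta(t,s)|^qds,\qquad P\in\cP,\ q\in\{2,2\beta\}.
\]
The equation $r=1+\kappa+\kappa*r$ has a solution $1\le r\in L^1(0,T)$, given by its Neumann series. Define
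\[
w(s)=r(T-s),\qquad \nu(dt)=w(t)\,dt+\delta_T(dt),\qquad \varpi(dt,ds)=\kappa(t-s)\,ds\,\nu(dt)\quad\text{on }\Delta.
\]
If the kernels are bounded, so is $w$. Norms are taken with respect to $\nu$ for states, $w\,ds$ for controls, and $\varpi$ for fields on $\Delta$. The $s$-marginal of $\varpi$ is $(w-1)\,ds$. Hence the norm of a process does not increase when it is viewed as a field on $\Delta$ depending only on $s$.

\begin{lemma}\label{vol}
The operator $\cI$ maps $\LL^{2\beta}(\varpi)$ into $\LL^{2\beta}(\nu)$, and
\begin{equation}\label{contr}
\|\cI[\eta]\|_{P,q}\le(2L)^{-1}\|\eta\|_{P,q},\qquad P\in\cP,\ q\in\{2,2\beta\}.
\end{equation}
\end{lemma}

\begin{proof}
Integrating the preceding estimate against $\nu$ gives \eqref{contr}. It remains to treat a single component $\eta=1_A\xi$, with $\xi\in Lip(\Omega_{s_0})$ and $s\ge s_0$ on $A$. Then $\cI[\eta](t)$ is $\xi$ times the integral of a deterministic function $a_t$, supported in $[s_0,t]$, against $ds$, $d\langle B^i,B^j\rangle$ or $dB^i$. The map $t\mapsto a_t$ is bounded and Borel into $L^1$ in the first two cases, and into $L^2$ in the third. It is therefore a bounded pointwise limit of maps $\sum1_{A_j}(t)a^j$, with step functions $a^j$ supported in $[s_0,\inf A_j]$. The corresponding processes lie in $\LL^{2\beta}(\nu)$ and converge to $\cI[\eta]$.
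\end{proof}

Write $\CC^\alpha=C([0,T];L_G^\alpha)$ and $\DD^\alpha=C([0,T];M_G^\alpha)$. We call $y\in\CC^\alpha$ adapted if $y(t)\in L_G^\alpha(\Omega_t)$ for all $t$; then $y\in M_G^\alpha$. The map $\eta\mapsto(\int_t^T\eta(t,s)ds)_t$ is bounded from $\DD^\alpha$ to $\CC^\alpha$. For elements of these spaces we use jointly Borel versions, adapted where appropriate, which represent the value at \emph{every} $t$. Step approximations with summable errors provide such versions.

\section{Stochastic optimal control problem}

Let $U\subset\R^m$ be a nonempty Borel set, $d_U$ its distance function, and $V$ its convex hull.

\begin{definition}
The set $\cU$ of admissible controls consists of the $U$-valued elements of $\LL^{2\beta}(w\,ds)$.
\end{definition}

Write $F=(b,h,\sigma)$. The coefficients are jointly Borel and are defined for $(x,u,y,z)\in\R^n\times V\times\R\times\R^d$. The functions $F$ and $f$ are $\cF_s$-measurable in $\omega$. The functions $\psi$ and $f$ are real valued, and $f$ is extended to $t>s$ by replacing $t$ with $t\wedge s$. We assume the following.

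\begin{itemize}
\item[(H1)] $\phi\in\LL^{2\beta}(\nu)$, and $F$ is $C^1$ in $(x,u)$ with $|F_x|+|F_u|\le L$. The derivatives are uniformly continuous in $(x,u)$ on bounded sets, uniformly in $(t,s,\omega)$. For fixed $(x,u)$, the fields $F,F_x,F_u$ lie in $\LL^{2\beta}(\varpi)$.
\item[(H2)] $\psi$ and $f$ are $C^1$ in $(x,u,y,z)$, with
\[
|\psi_x|\le L(1+|x|),\qquad |f_x|+|f_u|\le L(1+|x|+|u|),\qquad |f_y|+|f_z|\le L.
\]
\item[(H3)] $\psi$, $f$ and their derivatives are uniformly continuous in $(t,x,u,y,z)$ on bounded sets, uniformly in $(s,\omega)$. For fixed $(t,x,u,y,z)$, we have $\psi,\psi_x\in L_G^\beta$, and $f$ and its derivatives lie in $M_G^\beta$.
\item[(H4)] If $\beta=1$, then $f$ does not depend on $z$.
\end{itemize}
For $\beta=1$ we put $Z=0$ and read \eqref{bw} as $Y(t)=\E_t[\psi(t,X(T))+\int_t^Tf\,ds]$. Set $I=\{1\}$ if $\beta=1$, and $I=(1,\beta\wedge2)$ otherwise.

\begin{remark}\label{incl}
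The problem of \cite{ZH} has $k_1=k_2=1$, $\beta=1$, $U$ convex, $\psi=\varphi(x)$ and $f=g(s,x,u)$. Then $\cU=M_G^2(0,T;U)$, and the hypotheses of \cite{ZH} imply ours. Indeed, their continuity in $t$ makes $F(\cdot,x,u)$ a uniform limit of $M_G^2$-valued step functions of $t$. The derivatives are uniform limits of difference quotients; if $U$ has empty interior, one works in its affine hull.
\end{remark}

For $G$-BSVIEs in general see \cite{ZHb}. We prove the stability statement needed here.

\begin{proposition}\label{wp}
Assume (H1)--(H4). For each $u\in\cU$, the system \eqref{fw}--\eqref{bw} has a unique solution with $X^u\in\LL^{2\beta}(\nu)$, adapted $Y^u\in\CC^\alpha$, and $Z^u(t,\cdot)\in H_G^\alpha$ for all $\alpha\in I$. Uniqueness of $Z^u(t,s)$ refers to $s\ge t$. The maps $u\mapsto X^u$, $u\mapsto Y^u\in\CC^\alpha$ and $u\mapsto Z^u\in\DD^\alpha$ are continuous.
\end{proposition}

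\begin{proof}
By Lemmas \ref{sup} and \ref{vol}, $X\mapsto\phi+\cI[F(X,u)]$ is a $\frac12$-contraction and is Lipschitz in $u$. This settles the forward equation.

Let $\beta>1$, and let $y\in\bigcap_{\alpha\in I}\CC^\alpha$ be adapted. Let $(y^t,z^t)$ solve the $G$-BSDE on $[0,T]$ with terminal value $\psi(t,X^u(T))$ and generator $f(t,s,X^u(s),u(s),y(s),z)$. We have $H_G^\alpha\subset M_G^\alpha$ for $\alpha\le2$. So Lemma \ref{sup} and Theorem \ref{bsde} show that $(t,u,y)\mapsto(y^t,z^t)$ is continuous into $S_G^\alpha\times H_G^\alpha$ for each $\alpha\in I$. Put $\mathcal T(u,y)(t)=y^t_t$. If $\beta=1$, define $\mathcal T$ directly by the conditional $G$-expectation.

In both cases $\mathcal T$ is continuous into each $\CC^\alpha$. By \eqref{esty}, or by subadditivity if $\beta=1$,
\[
\E|\mathcal T(u,y)(t)-\mathcal T(u,y')(t)|^\alpha\le C\int_t^T\E|y(s)-y'(s)|^\alpha ds.
\]
Picard iteration gives a unique fixed point $Y^u$, and Gronwall's inequality gives its continuity in $u$. The continuity of $Z^u(t,\cdot)=z^t$ follows.
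\end{proof}

\begin{problem}
Find $\bar u\in\cU$ which minimizes $J(u)=Y^u(0)$ over $\cU$.
\end{problem}

A projection onto a nonconvex set is discontinuous. The next lemma supplies an admissible substitute.

\begin{lemma}\label{proj}
For each $\eta\in\LL^{2\beta}(w\,ds)$ and $\delta>0$ there is $u\in\cU$ with $\big\||u-\eta|-d_U(\eta)\big\|_{2\beta}\le\delta$.
\end{lemma}

\begin{proof}
The expression is $2$-Lipschitz in $\eta$, so we may assume that $\eta$ is elementary. Divide $\R^m$ into cubes of side $\rho$. On the cube with centre $x$, let $\Pi$ be a fixed point of $U$ at distance at most $d_U(x)+\rho$ from $x$. Put
\[
\zeta(s)=\eta(s)+\rho s(1,\dots,1),\qquad u(s)=\Pi(\zeta(s)).
\]
Then $0\le|u-\eta|-d_U(\eta)\le C\rho$.

Take locally uniformly bounded Lipschitz maps $\Pi_j$ which equal $\Pi$ outside the $1/j$-neighbourhood of the faces. The number of values of $\eta(\cdot,\omega)$ is bounded in $\omega$. So $\zeta$ spends time at most $C_{\rho,\eta}/j$ in that neighbourhood, for every $\omega$. Since $w\in L^1$, we get $\Pi_j(\zeta)\to u$ in norm. Thus $u\in\cU$.
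\end{proof}

\section{Stochastic maximum principle}

Assume (H1)--(H4), and fix $\alpha\in I$ and $\bar u\in\cU$. A bar denotes evaluation along $\bar u$ and its solution $(\bar X,\bar Y,\bar Z)$. Put $\lambda_0=\delta_0+dt$ and $\lambda_T=dt+\delta_T$.

\subsection{Variational equation and variational inequality}

Let $\cQ=\cP$ if $\beta=1$, and $\cQ=\cQ_L$ otherwise. By H\"older's inequality,
\begin{equation}\label{gir}
E_Q|\xi|\le C\|\xi\|_{L^\alpha(P_Q)},\qquad E_{P_Q}|\xi|\le C\|\xi\|_{L^2(Q)},\qquad Q\in\cQ.
\end{equation}
The set $\cN=\{\mu:0\le\mu\le Q\text{ for some }Q\in\cQ\}$ is convex and weakly compact. Write $\mu[\xi]=\int\xi\,d\mu$. Bounded continuous functions on $[0,T]\times\Omega$ are dense in $\CC^\alpha$. Hence, by \eqref{gir}, $(t,\mu)\mapsto\mu[\xi_t]$ is continuous on $[0,T]\times\cN$ for each $\xi\in\CC^\alpha$.

Let $e\in\DD^\alpha$ satisfy $|e|\le L$, with $e=0$ if $\beta=1$. We say that $\mu$ \emph{has drift $e$ after $t$} if $B_s-B_t-\int_t^se(t,r)dr$, $s\ge t$, is a $\mu$-martingale. Fix a countable set $\mathcal D\subset Lip(\Omega_T)$ which determines finite signed measures, and write $\chi^t=\chi(B_{\cdot\wedge t})$. The drift condition says that $\mu$ annihilates
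\begin{equation}\label{test}
\chi^{r\vee t}\Big(B_T-B_{r\vee t}-\int_{r\vee t}^Te(t,s)\,ds\Big),\qquad \chi\in\mathcal D,\ r\in\mathbb Q\cap[0,T].
\end{equation}
As functions of $t$, these lie in $\CC^\alpha$. So does the residual
\[
R_t(u,e)=\psi(t,X^u(T))+\int_t^T\big[f(t,s,X^u,u,Y^u,Z^u(t,s))-e(t,s)\cdot Z^u(t,s)\big]ds-Y^u(t).
\]

\begin{lemma}\label{cont}
Let $u\in\cU$, and let $e$ be as above.

(a) If $\mu\in\cN$ has drift $e$ after $t$, then $\mu[R_t(u,e)]\le0$.

(b) There is a Borel map $S:[0,T]\times\cN\to\cN$ such that $S(t,\mu)$ agrees with $\mu$ on $\cF_t$, has drift $e$ after $t$, and annihilates $R_t(u,e)$.
\end{lemma}

\begin{proof}
Put $\zeta=R_t(u,0)$ if $\beta=1$, and $\zeta=K^u(t,T)-K^u(t,t)$ otherwise. In both cases $\E_t\zeta=0$.

(a) If $\beta>1$, then $R_t(u,e)=\int_t^TZ^u\cdot(dB-e\,ds)+\zeta$. The integral has $\mu$-mean zero by Burkholder's inequality and \eqref{gir}, and $\zeta\le0$.

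If $\beta=1$, write $\mu=\rho P$ with $P\in\cP$, and let $\rho_t=E_P[\rho|\cF_t]$. The law
\[
P'=\big(\rho\rho_t^{-1}1_{\{\rho_t>0\}}+1_{\{\rho_t=0\}}\big)P
\]
agrees with $P$ on $\cF_t$ and has drift zero after $t$. Hence $P'\in\cP$, and $\mu[\zeta]=E_{P'}[\rho_t\zeta]\le E_{P'}[\rho_t\E_t\zeta]=0$.

(b) Fix $t$ and $\mu\le Q\in\cQ$. The functional $\xi\mapsto E_{P_Q}[\E_t\xi]$ on $L_G^1$ is sublinear, is dominated by $\E$, and vanishes at $\zeta$. By the Hahn--Banach theorem it dominates a linear functional which vanishes at $\zeta$. The set $\cP$ is convex and weak-$*$ compact in $(L_G^1)^*$, with support function $\E$. So this linear functional is $E_{P'}$ for some $P'\in\cP$.

Testing with $\pm\xi\in Lip(\Omega_t)$ gives $P'=P_Q$ on $\cF_t$. The variable $E_{P'}[\zeta|\cF_t]$ is nonpositive with mean zero, so it vanishes. If $\beta>1$, then even $\zeta=0$, $P'$-a.s.

Let $Q'\in\cQ$ be the Girsanov transform of $P'$ which has the drift of $Q$ before $t$ and drift $e$ after $t$. Then $Q'=Q$ on $\cF_t$. With $\rho_t=(d\mu/dQ)|_{\cF_t}\le1$, the measure $\mu'=\rho_tQ'$ has the three required properties.

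The triples $(t,\mu,\mu')$ with these properties form a compact set. Indeed, they are defined by testing against $\chi^t$, \eqref{test} and $R_t(u,e)$. The Kuratowski--Ryll-Nardzewski selection theorem now gives $S$.
\end{proof}

Put $c=1+2Le^{2LT}$. Let $\cK$ be the set of triples $\bmu=(\mu^+,\mu^-,Q)$, where $Q\in\cQ$ and $\mu^\pm:[0,T]\to c\cN$ are Borel maps, identified $\lambda_0$-a.e., such that
\[
\mu_0^+(\Omega)=1,\qquad\mu_0^-=0,\qquad\bar\mu:=\int(\mu_t^++\mu_t^-)\,\lambda_0(dt)\le(1+2cT)Q.
\]
Convergence in $\cK$ means weak convergence of $Q$, of $\mu_0^+$, and of the measures $\mu_t^\pm(d\omega)dt$.

The convex set $\cK$ is compact. The measures $\mu^\pm_t(d\omega)dt$ are tight, and any limit $M$ satisfies
\[
\int\vartheta(t)\xi(\omega)\,dM\le c\max_{\mu\in\cN}\mu[\xi]\int_0^T\vartheta\,dt,\qquad 0\le\vartheta\in C[0,T],\ \xi\in C_b(\Omega).
\]
Among finite positive measures, $\cN$ is an intersection of countably many half-spaces given by such $\xi$. Hence $M$ disintegrates over $dt$ with kernel in $c\cN$. The same description shows that $\mu_t\in c_t\cN$ implies $\int\mu_t\,d\lambda_0\in(\int c_t\,d\lambda_0)\cN$.

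For $\xi\in\CC^\alpha$, the integrals $\int\mu_t^\pm[\xi_t]dt$ are continuous on $\cK$, again by density of bounded continuous functions. We write
\[
\bmu[\xi]=\int(\mu_t^+-\mu_t^-)[\xi_t]\,\lambda_0(dt),\qquad\text{so that}\qquad|\bmu[\xi]|\le C\|\xi\|_{\CC^\alpha}.
\]

\begin{definition}\label{fam}
An element $\bmu\in\cK$ is a \emph{worst-case family} for $\bar u$ if the following hold with $a=\bar f_y$ and $e=\bar f_z$.
\begin{itemize}
\item[(W1)] For $\lambda_0$-a.e.\ $t$, the measures $\mu_t^\pm$ have drift $e$ after $t$ and annihilate $R_t(\bar u,e)$.
\item[(W2)] For a.e.\ $s$, the renewal equation
\[
\mu_s^\pm=\int_{[0,s)}\big[a^\pm(t,s)\mu_t^++a^\mp(t,s)\mu_t^-\big]\lambda_0(dt)
\]
holds on $\cF_s$, where $a^\pm$ are the positive and negative parts of $a$.
\end{itemize}
We denote the set of worst-case families by $\cM$.
\end{definition}

Thus (W2) prescribes $\mu_t^\pm$ up to time $t$, and (W1) says that its continuation is a worst case for $\bar Y(t)$. If $\bar f_y\ge0$, then $\mu_s^-(\Omega)\le L\int_0^s\mu_t^-(\Omega)dt$, and so $\mu^-=0$. For any bounded $a\in\DD^\alpha$, subtracting the two equations in (W2) and using Fubini's theorem gives
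\begin{equation}\label{ren}
\bmu\Big[y(t)-\int_t^Ta(t,s)y(s)\,ds\Big]=y(0)\qquad\text{for all adapted }y\in\CC^\alpha.
\end{equation}

The next result takes the place of a variational equation for $(Y,Z,K)$. For $u\in\cU$ put
\[
\Xi_t(u)=\psi(t,X^u(T))-\bar\psi(t)+\int_t^T\big[f(t,s,X^u,u,\bar Y,\bar Z(t,s))-\bar f(t,s)\big]ds.
\]

\begin{proposition}\label{key}
The set $\cM$ is nonempty, convex and compact. If $u_n\to\bar u$ in $\cU$, there are $\bmu^n\in\cK$, all of whose cluster points lie in $\cM$, such that
\[
J(u_n)-J(\bar u)\le\bmu^n[\Xi(u_n)].
\]
\end{proposition}

\begin{proof}
\textbf{Step 1.} Let $\delta Y=Y^{u_n}-\bar Y$ and $\delta Z=Z^{u_n}-\bar Z$. Define
\[
(a_n,e_n)(t,s)=\int_0^1(f_y,f_z)(t,s,X^{u_n},u_n,\bar Y+\theta\delta Y,\bar Z+\theta\delta Z)\,d\theta.
\]
Then
\begin{equation}\label{diff}
R_t(u_n,e_n)-R_t(\bar u,e_n)=\Xi_t(u_n)+\int_t^Ta_n(t,s)\delta Y(s)\,ds-\delta Y(t).
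\end{equation}
By Proposition \ref{wp} and Lemma \ref{sup}, $(a_n,e_n)\to(\bar f_y,\bar f_z)$ in $\DD^\alpha$. Likewise, both residuals in \eqref{diff} tend to $R(\bar u,\bar f_z)$ in $\CC^\alpha$.

\textbf{Step 2.} Fix $n$. Let $S^+$ and $S^-$ be the maps of Lemma \ref{cont}(b) for $(u_n,e_n)$ and $(\bar u,e_n)$, respectively. Generation zero is given by $\mu_0^{0,+}=S^+(0,P)$ for some $P\in\cP$, with all other entries zero.

For $j\ge1$ and $s>0$, let $\hat\mu_s^{j,\pm}$ be the right side of (W2), formed with $a_n$ and generation $j-1$. Set $\mu_0^{j,\pm}=0$ and
\[
\mu_s^{j,\pm}=c_j(s)\,S^\pm\big(s,\hat\mu_s^{j,\pm}/c_j(s)\big),\qquad c_j(s)=\frac{(2L)^js^{j-1}}{(j-1)!}.
\]
This is well defined, since $|a_n|\le L$ gives $\hat\mu_s^{j,\pm}\in c_j(s)\cN$ by induction. As $\sum_jc_j\le c$, the sums $\mu^\pm=\sum_j\mu^{j,\pm}$ take values in $c\cN$, and $\bar\mu\in(1+2cT)\cN$. Together with a dominating $Q$, they define $\bmu^n\in\cK$.

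By construction, $\bmu^n$ satisfies (W2) with $a_n$, and $\mu_t^\pm$ have drift $e_n$ after $t$. Moreover,
\[
\mu_t^+[R_t(u_n,e_n)]=0,\qquad\mu_t^-[R_t(\bar u,e_n)]=0.
\]
By Lemma \ref{cont}(a), the left side of \eqref{diff} therefore has nonnegative $\mu_t^+$-integral and nonpositive $\mu_t^-$-integral. Applying $\bmu^n$ to \eqref{diff} and using \eqref{ren}, we obtain $0\le\bmu^n[\Xi(u_n)]-\delta Y(0)$.

\textbf{Step 3.} Condition (W1) is equivalent to
\[
\mu_0^+[\xi_0]=0,\qquad\int_0^T\vartheta(t)\mu_t^\pm[\xi_t]\,dt=0\quad\text{for all }\vartheta\in C[0,T],
\]
where $\xi$ runs through \eqref{test} and the residual. Condition (W2) is equivalent to
\[
\int_0^T\mu_s^\pm[y(s)]\,ds=\int\Big\{\mu_t^+\Big[\int_t^Ta^\pm y\,ds\Big]+\mu_t^-\Big[\int_t^Ta^\mp y\,ds\Big]\Big\}\lambda_0(dt)
\]
for all $y(s)=\vartheta(s)\chi^s$ with $\chi\in\mathcal D$. These are continuous linear constraints, so $\cM$ is convex and compact. Each $\bmu^n$ satisfies the corresponding constraints, and their integrands converge in $\CC^\alpha$ by Step 1. Hence every cluster point lies in $\cM$. In particular, $\cM\ne\emptyset$.
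\end{proof}

For $\eta\in\LL^{2\beta}(\varpi)$, the \emph{variational equation}
\[
X_1=\cI[\bar F_xX_1+\eta]
\]
has a unique solution in $\LL^{2\beta}(\nu)$, by \eqref{contr}. For $\zeta\in\DD^\alpha$, define $\Psi(\eta,\zeta)\in\CC^\alpha$ by
\[
\Psi_t(\eta,\zeta)=\bar\psi_x(t)\cdot X_1(T)+\int_t^T\big[\bar f_x(t,s)\cdot X_1(s)+\zeta(t,s)\big]ds.
\]
Let $\delta^uF$ and $\delta^uf$ be the increments of $\bar F$ and $\bar f$ when only the argument $\bar u$ is replaced by $u$.

For $x\in\overline U$, the Clarke derivative of $d_U$ and the Clarke tangent cone are
\[
d^\circ(x;v)=\limsup_{x'\to x,\ \eps\downarrow0}\frac{d_U(x'+\eps v)-d_U(x')}{\eps},\qquad T_U(x)=\{v:d^\circ(x;v)=0\}.
\]
The function $d^\circ$ is upper semicontinuous, is sublinear in $v$, and satisfies $0\le d^\circ\le|v|$. The cone $T_U(x)$ is closed and convex, and it contains $U-x$ when $U$ is convex \cite[Chapter 2]{Cl}.

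We use Fan's minimax theorem \cite{Fan} in the following form. Suppose that a real function is concave and upper semicontinuous in a variable ranging over a compact convex set, and convex in a second variable ranging over a convex set. Then $\max\inf=\inf\max$.

\begin{theorem}\label{vi}
Assume (H1)--(H4), and let $\bar u$ be optimal.

(i) There are $\bmu=(\mu^+,\mu^-,Q)\in\cM$ and $C_*>0$ such that, for every elementary $\R^m$-valued process $v$,
\begin{equation}\label{vi1}
\bmu[\Psi(\bar F_uv,\bar f_u\cdot v)]+C_*\|d^\circ(\bar u;v)\|_{Q,4\beta}\ge0.
\end{equation}

(ii) If $h$ and $\sigma$ do not depend on $u$, there is $\bmu\in\cM$ such that $\bmu[\Psi(\delta^uF,\delta^uf)]\ge0$ for all $u\in\cU$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} Fix $v$, and let $X_1$ and $\Psi$ correspond to $(\bar F_uv,\bar f_u\cdot v)$. Put $D_\eps=\eps^{-1}d_U(\bar u+\eps v)\le|v|$. Lemma \ref{proj}, with $\delta=\eps^2$, gives $u^\eps=\bar u+\eps(v+\theta^\eps)\in\cU$ such that
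\[
\|\theta^\eps\|_{P,2\beta}\le\|D_\eps\|_{P,2\beta}+\eps,\qquad P\in\cP.
\]
In particular, $u^\eps\to\bar u$ and $X^\eps:=X^{u^\eps}\to\bar X$.

A superscript $\eps$ on a derivative denotes its average over the segment from $(\bar X,\bar u)$ to $(X^\eps,u^\eps)$, with $(\bar Y,\bar Z)$ fixed. The process $\tilde X=\eps^{-1}(X^\eps-\bar X)-X_1$ solves
\[
\tilde X=\cI\big[F_x^\eps\tilde X+F_u^\eps\theta^\eps+(F_x^\eps-\bar F_x)X_1+(F_u^\eps-\bar F_u)v\big].
\]
The last two terms in brackets tend to zero by Lemma \ref{sup}. So \eqref{contr} gives $\|\tilde X\|_{P,2\beta}\le\|D_\eps\|_{P,2\beta}+o(1)$, uniformly in $P$. Next,
\[
\eps^{-1}\Xi_t(u^\eps)=\psi_x^\eps\cdot(X_1+\tilde X)(T)+\int_t^T\big[f_x^\eps\cdot(X_1+\tilde X)+f_u^\eps\cdot(v+\theta^\eps)\big]ds.
\]
The terms containing $X_1$ and $v$ converge to $\Psi$ in $\CC^\alpha$, again by Lemma \ref{sup}. The remaining terms are bounded, for every $t$, by
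\[
\Theta_\eps=L\big(1+|\bar X(T)|+|X^\eps(T)|\big)|\tilde X(T)|+L\int_0^T\big(1+|\bar X|+|X^\eps|+|\bar u|+|u^\eps|\big)\big(|\tilde X|+|\theta^\eps|\big)ds.
\]
H\"older's inequality and the two bounds in \eqref{gir} give, uniformly in $Q\in\cQ$,
\[
(1+2cT)E_Q\Theta_\eps\le C\|D_\eps\|_{P_Q,2\beta}+o(1)\le C_*\|D_\eps\|_{Q,4\beta}+o(1).
\]
The constant $C_*$ does not depend on $v$, because $(X^\eps,u^\eps)\to(\bar X,\bar u)$.

By optimality and Proposition \ref{key}, there are $\eps_n\downarrow0$ and $\bmu^n\to\bmu\in\cM$, with third components $Q_n\to Q$, such that
\begin{equation}\label{pre}
0\le\bmu^n[\Psi]+C_*\|D_{\eps_n}\|_{Q_n,4\beta}+o(1).
\end{equation}

\textbf{Step 2.} Let $M$ be a bound for $|v|$. Choose bounded Lipschitz functions $g_j\downarrow d^\circ$ on $\overline U\times\{|v'|\le M\}$. For fixed $j$ and $R$, and all small $\eps$,
\[
\eps^{-1}d_U(x+\eps v')\le g_j(x,v')+1/j\qquad\text{if }x\in\overline U,\ |x|\le R,\ |v'|\le M.
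\]
Otherwise a convergent sequence of violating points would contradict the definition of $d^\circ$.

We have $\sup_{Q'\in\cQ}\int_0^TQ'(|\bar u(s)|>R)w(s)\,ds\to0$ as $R\to\infty$. Also, $Q'\mapsto\|g_j(\bar u,v)+1/j\|_{Q',4\beta}$ is continuous, since the time integral defining it is a bounded element of $L_G^\alpha$. Letting $n$, $R$ and $j$ tend to infinity in this order, we obtain
\[
\limsup_n\|D_{\eps_n}\|_{Q_n,4\beta}\le\|d^\circ(\bar u;v)\|_{Q,4\beta}.
\]
So \eqref{pre} yields \eqref{vi1}, with $\bmu$ depending on $v$.

The left side of \eqref{vi1} is convex in $v$ and concave in $\bmu$. It is upper semicontinuous in $\bmu$, as a decreasing limit of continuous functions. The minimax theorem gives one $\bmu$ for all $v$, which proves (i).

\textbf{Step 3.} For (ii), take $u_1,\dots,u_N\in\cU$ and a probability vector $(\theta_i)$. For $\eps\in(0,1)$, choose disjoint intervals $A_i\subset[0,1)$ of lengths $\eps\theta_i$. Let $E_i$ be the set of $s$ for which the fractional part of $js$ lies in $A_i$. Then
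\[
u^\eps=\bar u+\sum_i1_{E_i}(u_i-\bar u)\in\cU,
\]
and $u^\eps\to\bar u$ as $\eps\to0$, uniformly in the integer $j\ge1$.

For fixed $\eps$, the functions $r_i=\eps^{-1}1_{E_i}-\theta_i$ are bounded and tend to zero weak-$*$ in $L^\infty(0,T)$ as $j\to\infty$. Hence
\[
\cI[(r_i\eta,0,0)]\to0\ \text{ in }\LL^{2\beta}(\nu),\qquad\int_t^Tr_i(s)\zeta(t,s)\,ds\to0\ \text{ in }\CC^\alpha,
\]
for $\eta\in\LL^{2\beta}(\varpi)$ and $\zeta\in\DD^\alpha$. For elementary integrands these are statements about deterministic integrals. The general case follows by density and, for $\zeta$, by compactness of $\{\zeta(t,\cdot):t\le T\}$ in $M_G^\alpha$.

Only the $b$-component of $\delta^{u_i}F$ is nonzero. We can therefore choose $j=j(\eps)$ so that the two expressions above, formed with $\delta^{u_i}F$ and $\delta^{u_i}f$, have norm at most $\eps$. Write
\[
F(X^\eps,u^\eps)-\bar F=F_x^\eps(X^\eps-\bar X)+\sum_i1_{E_i}\delta^{u_i}F,
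\]
where $F_x^\eps$ is now averaged in $x$ only, and split the increment of $f$ in the same way. By \eqref{contr} and Lemma \ref{sup}, $\eps^{-1}(X^\eps-\bar X)$ converges to the solution $X_1$ for $\eta=\sum\theta_i\delta^{u_i}F$. It follows that
\[
\eps^{-1}\Xi(u^\eps)\to\sum_i\theta_i\Psi(\delta^{u_i}F,\delta^{u_i}f)\quad\text{in }\CC^\alpha.
\]
By Proposition \ref{key}, some $\bmu\in\cM$ is nonnegative on this limit. The minimax theorem, applied to $\cM$ and the convex hull of $\{\Psi(\delta^uF,\delta^uf):u\in\cU\}$, proves (ii).
\end{proof}

\subsection{Stochastic maximum principle}

Let $\bmu\in\cM$. A \emph{reference law} for $\bmu$ is a law $\tilde P=P_{Q'}$, where $Q'\in\cQ$ and $\bar\mu\le CQ'$ for some $C$. One may always take $Q'=Q$. Disintegration defines a signed random measure $\Lambda$ on $[0,T]$ by
\[
(\mu_t^+-\mu_t^-)(d\omega)\,\lambda_0(dt)=\Lambda(\omega,dt)\,\tilde P(d\omega).
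\]
Its total variation is at most $d\bar\mu/d\tilde P$. This density has all moments, and is bounded if $\beta=1$. We write $\tE$ for the expectation under $\tilde P$, and $\tE_s$ for integration against a jointly measurable regular conditional probability given $\cF_s$.

Let $\mathcal H$ be the space of progressive $\R^n$-valued processes in $L^2(\nu\otimes\tilde P)$. Under the pairing $(p,X)=\tE\int p\cdot X\,d\lambda_T$, its dual is
\[
\mathcal H^*=\Big\{p\text{ progressive}:\ \tE\Big[|p(T)|^2+\int_0^T|p|^2w^{-1}dt\Big]<\infty\Big\}.
\]
Each $p\in\mathcal H^*$ determines $q$ through the Kunita--Watanabe decomposition
\begin{equation}\label{kw}
p(t)=\int_0^tq^j(t,s)\,dB_s^j+N(t,t)\qquad\text{for }\lambda_T\text{-a.e.\ }t.
\end{equation}
Here $N(t,\cdot)$ is a square integrable martingale in the usual augmentation, orthogonal to $B$, and it includes the initial value. Define
\[
\cJ[\eta](s)=\tE_s\int_{(s,T]}\Big[k_1(t-s)\,p(t)\cdot\big(\eta_b+\gamma_s^{ij}\eta_h^{ij}\big)(t,s)+k_2(t-s)\gamma_s^{ij}\,q^j(t,s)\cdot\eta_\sigma^i(t,s)\Big]\lambda_T(dt).
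\]
For progressive $\eta\in L^2(\varpi\otimes\tilde P)$, the Cauchy--Schwarz inequality bounds the $L^1(ds\otimes\lambda_T\otimes\tilde P)$-norm of the integrand by $C\|p\|_{\mathcal H^*}\|\eta\|_{\tilde P,2}$. So \eqref{kw}, the It\^o isometry and Fubini's theorem give
\begin{equation}\label{dual}
(p,\cI[\eta])=\tE\int_0^T\cJ[\eta](s)\,ds.
\end{equation}

For a function $z$ of $t$, the Hamiltonian is
\[
H(s,x,u,y,z)=\cJ[F(\cdot,\cdot,x,u)](s)+\tE_s\int_{[0,s]}f(t,s,x,u,y,z(t))\,\Lambda(dt).
\]
By dominated convergence, $H$ can be differentiated under the integrals for a.e.\ $(s,\omega)$. We abbreviate
\[
H(s;u)=H(s,\bar X(s),u,\bar Y(s),\bar Z(\cdot,s)).
\]
The adjoint equation consists of \eqref{kw} and
\begin{equation}\label{adj}
p(T)=\int_{[0,T]}\bar\psi_x(t)\,\Lambda(dt),\qquad p(s)=\bar H_x(s)\quad\text{for a.e.\ }s.
\end{equation}
This is a linear BSVIE in the M-solution sense of \cite{Yong,Pop}, written with conditional expectations.

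\begin{proposition}\label{duality}
Equation \eqref{adj} has a unique solution $p\in\mathcal H^*$. For $\eta\in\LL^{2\beta}(\varpi)$ and $\zeta\in\DD^\alpha$,
\[
\bmu[\Psi(\eta,\zeta)]=\tE\int_0^T\Big(\cJ[\eta](s)+\int_{[0,s]}\zeta(t,s)\,\Lambda(dt)\Big)ds.
\]
\end{proposition}

\begin{proof}
Let $p_0(T)=\int\bar\psi_x\,d\Lambda$, and let $p_0(s)=\tE_s\int_{[0,s]}\bar f_x(t,s)\Lambda(dt)$ for $s<T$. By (H2) and the bounds on $\Lambda$, we have $p_0\in\mathcal H^*$. The operator $AX=\cI[\bar F_xX]$ has norm at most $\frac12$ on $\mathcal H$. By \eqref{dual}, equation \eqref{adj} reads $p=A^*p+p_0$, so it has a unique solution.

By the definition of $\Lambda$, the terms of $\bmu[\Psi(\eta,\zeta)]$ which contain $X_1$ sum to
\[
(p_0,X_1)=(p,X_1-AX_1)=(p,\cI[\eta]).
\]
Now apply \eqref{dual}.
\end{proof}

\begin{theorem}\label{main}
Let $U$ be a nonempty Borel set, $k_1\in L^1(0,T)$ and $k_2\in L^2(0,T)$. Assume (H1)--(H4), and let $\bar u\in\cU$ be optimal. Then there is a worst-case family $\bmu\in\cM$ such that the following hold for every reference law $\tilde P$, with $(p,q)$ given by \eqref{kw} and \eqref{adj}.

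(i) For a.e.\ $s$, $\tilde P$-a.s.,
\begin{equation}\label{mp}
\bar H_u(s)\cdot v\ge0\qquad\text{for all }v\in T_U(\bar u(s)).
\end{equation}
In particular, if $U$ is convex, then $\bar H_u(s)\cdot(u-\bar u(s))\ge0$ for all $u\in U$.

(ii) If $h$ and $\sigma$ do not depend on $u$, then also
\begin{equation}\label{pmp}
H(s;\bar u(s))=\min_{u\in U}H(s;u)\qquad\text{for a.e.\ }s,\ \tilde P\text{-a.s.}
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step 1.} Take $\bmu$ from Theorem \ref{vi}(i). By Proposition \ref{duality},
\[
\tE\int_0^T\bar H_u\cdot v\,ds+C_*\|d^\circ(\bar u;v)\|_{Q,4\beta}\ge0
\]
for elementary $v$. The process $\bar H_u$ is integrable, since $\varpi$ is finite. Every bounded progressive $v$ is a bounded $ds\otimes(Q+\tilde P)$-a.e.\ limit of elementary processes. Hence the inequality holds for all such $v$.

Let $\hat v$ be the projection of $-\bar H_u$ onto $T_U(\bar u)$. It is progressive, being the limit as $j\to\infty$ of the unique minimizers of $|v+\bar H_u|^2+j\,d^\circ(\bar u;v)$. For $v=\hat v/(1+|\hat v|)$ the penalty vanishes, and
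\[
\bar H_u\cdot v=-\frac{|\hat v|^2}{1+|\hat v|}.
\]
Thus $\hat v=0$, $ds\otimes\tilde P$-a.e., which is \eqref{mp}.

\textbf{Step 2.} In case (ii), take instead $\bmu$ from Theorem \ref{vi}(ii). Proposition \ref{duality} gives
\[
\tE\int_0^T\big[H(s;u(s))-H(s;\bar u(s))\big]ds\ge0,\qquad u\in\cU.
\]
The left side is continuous for $\|\cdot\|_{\tilde P,2\beta}$. Let $u^*$ be a $U$-valued progressive process with $\|u^*\|_{\tilde P,2\beta}<\infty$, and approximate it in this norm by elementary $\eta$. Since $d_U(\eta)\le|\eta-u^*|$, Lemma \ref{proj} shows that $u^*$ is a limit of elements of $\cU$. So the inequality holds for $u^*$.

For $u_0\in U$, apply it to the process which equals $u_0$ on $\{H(s;u_0)<H(s;\bar u(s))\}$ and $\bar u$ elsewhere. This set must be null. Letting $u_0$ run through a countable dense subset of $U$ proves \eqref{pmp}.

Finally, \eqref{pmp} implies \eqref{mp} for the same family. Indeed, $H(s;\cdot)$ is differentiable, and $d_U(x+\eps v)=o(\eps)$ for $v\in T_U(x)$.
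\end{proof}

\begin{corollary}\label{cor}
In Theorem \ref{main}, let $\beta=1$, $\psi=\varphi(x)$ and $f=g(s,x,u)$. Then the conclusions hold with $\Lambda=\delta_0$, under one law $\tilde P\in\cP$ which satisfies
\[
J(\bar u)=\tE\Big[\varphi(\bar X(T))+\int_0^Tg(s,\bar X(s),\bar u(s))\,ds\Big].
\]
\end{corollary}

\begin{proof}
Since $\bar f_y=0$, (W2) gives $\mu_t^\pm=0$ for a.e.\ $t>0$. By (W1), $\mu_0^+$ lies in $\cP$ and attains $J(\bar u)$. Take $\tilde P=\mu_0^+$.
\end{proof}

By Remark \ref{incl}, the maximum principle of \cite{ZH} is the case of Corollary \ref{cor} with convex $U$ and $k_1=k_2=1$.

\subsection{Two examples}

In both examples $d=n=1$, $\Sigma=[1,2]$, $k_1=k_2=1$ and $\beta=1$.

Without ambiguity, and for $f$ independent of $z$, the multiplier is $\Lambda(dt)=l(t)\lambda_0(dt)$, where
\begin{equation}\label{class}
l(0)=1,\qquad l(s)=\bar f_y(0,s)+\int_0^s\bar f_y(t,s)l(t)\,dt;
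\end{equation}
compare \cite[(3.15)]{WZ}. The results of \cite{HJ,ZH} suggest keeping this multiplier and choosing a suitable law in $\cP$. The first example shows that this fails even for a convex problem.

\begin{example}\label{ex1}
Let $T=4$, $U=\R$ and $X(t)=\langle B\rangle_t-t$. Take a smooth $\chi:[0,4]\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1,4]$. Put
\[
\psi(t,x)=(3-9\chi(t))x,\qquad f=\chi(t)1_{[1,2]}(s)\,y+\tfrac12\,1_{[3,4]}(s)\big(u+1-2\chi(t)\big)^2.
\]
For every control and $t\in[1,2]$, we have $Y^u(t)\ge3\E_tX(4)=3(X(t)+4-t)$. Under the Wiener measure $P^0$ we have $X=0$. Hence $J(u)\ge3\int_1^2(4-t)dt=15/2$.

Let $\xi=X(3)-X(2)\in[0,1]$. Put $\bar u(s)=-1$ for $3\le s<3+\xi$, and $\bar u(s)=1$ otherwise. Lipschitz approximation of the sign of $s-3-\xi$ on $[3,4]$ shows that $\bar u\in M_G^2$.

For $t\in[1,2]$, set $D_t=X(t)+4-t-X(4)\ge1-\xi$. Then
\[
3X(4)+\tfrac12\int_3^4(\bar u+1)^2ds=3X(4)+2(1-\xi)\le3(X(t)+4-t)-D_t.
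\]
So $\bar Y(t)=3(X(t)+4-t)$ and $R_t(\bar u,0)\le-D_t$. At time zero the random cost is
\[
-6X(4)+2\xi+3\int_1^2X(t)\,dt+\tfrac{15}2\le\tfrac{15}2-X(4).
\]
Thus $\bar u$ is optimal, and $R_0(\bar u,0)\le-X(4)$.

Equation \eqref{class} gives $l=1_{[1,2]}$ on $(0,4]$. With this multiplier,
\[
\bar H_u=(\bar u-1)+(\bar u+1)=\pm2\qquad\text{on }[3,4].
\]
So the single-law condition fails under \emph{every} $P\in\cP$. Conversely, $u=0$ satisfies it under every $P\in\cP$, although $J(0)=17/2$.

The measures in a worst-case family are unique here. The bounds on $R$, together with (W1) and (W2), force $\mu^-=0$ and $\mu_0^+=P^0$. For a.e.\ $t>0$ they force $\mu_t^+=1_{[1,2]}(t)P^t$, where $P^t$ is the law with $\gamma=1$ before $t$ and $\gamma=2$ after $t$. These laws are mutually singular.

For $\tilde P=\frac12(P^0+\int_1^2P^tdt)$ we get $\Lambda=2\delta_\tau$. Here $\tau$ is the time at which the volatility switches, with $\tau=0$ if it never does. Then $\bar H_u=2(\bar u+1-2\chi(\tau))=0$ on $[3,4]$, as Theorem \ref{main} requires.
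\end{example}

\begin{example}\label{ex2}
Let $U=\{(a,|a|):a\in\R\}$, $\psi=x$, $f=0$, and
\[
X(t)=\int_0^t2u_1\,d\langle B\rangle_s-\int_0^t(3u_1+u_2)\,ds.
\]
On $U$ we have $3u_1+u_2=2G(2u_1)$, so $X$ is a $G$-martingale \cite{Peng}. Hence $J\equiv0$, and $\bar u=0$ is optimal.

For any worst-case family and any reference law,
\[
H(s;u)=\rho_s\big[(2\gamma_s-3)u_1-u_2\big],
\]
where $\rho_s=\tE_s\Lambda([0,T])$ is nonnegative with mean one. The vectors $v_\pm=(\pm1,1)$ lie in $U$ and in the adjacent cone $\{v:d_U(\eps v)=o(\eps)\}$. However, $H(s;v_+)+H(s;v_-)=-2\rho_s$. So \eqref{mp} does not extend to the adjacent cone, and \eqref{pmp} fails for controlled $h$, even with $\sigma=0$.
\end{example}

\section{Sufficient condition for optimality}

\begin{theorem}\label{suff}
Assume (H1)--(H4), let $U$ be convex, and let $\bar u\in\cU$. Suppose that \eqref{mp} holds for a worst-case family with $\mu^-=0$ and a reference law $\tilde P$. Suppose also that, $\tilde P$-a.s., $x\mapsto\int\psi(t,x)\Lambda(dt)$ is convex, and $H(s,\cdot)$ is convex in $(x,u,y,z)$ for a.e.\ $s$. Here $z$ ranges over the $\tE_s\Lambda$-integrable functions on $[0,s]$. Then $\bar u$ is optimal.
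\end{theorem}

\begin{proof}
Let $u\in\cU$, and let $\delta$ denote the difference between quantities evaluated along $u$ and along $\bar u$. Since $\mu^-=0$, Lemma \ref{cont}(a) and (W1) give $\bmu[R(u,\bar f_z)-R(\bar u,\bar f_z)]\le0$. By \eqref{ren} with $y=\delta Y$, this becomes
\[
J(u)-J(\bar u)\ge\tE\Big[\int\delta\psi(t)\,\Lambda(dt)+\int_0^T\!\!\int_{[0,s]}\big(\delta f-\bar f_y\delta Y-\bar f_z\cdot\delta Z\big)(t,s)\,\Lambda(dt)\,ds\Big].
\]
We have $\delta X=\cI[\delta F]$. Convexity of the terminal term, \eqref{dual} and \eqref{adj} therefore give
\[
\tE\int\delta\psi\,d\Lambda\ge\tE[p(T)\cdot\delta X(T)]=\tE\int_0^T\big(\cJ[\delta F]-\bar H_x\cdot\delta X\big)ds.
\]
Write $\bar H_z\delta Z=\tE_s\int_{[0,s]}\bar f_z\cdot\delta Z\,d\Lambda$. Combining the two inequalities and using the convexity of $H$, we obtain
\[
J(u)-J(\bar u)\ge\tE\int_0^T\big(\delta H-\bar H_x\cdot\delta X-\bar H_y\delta Y-\bar H_z\delta Z\big)ds\ge\tE\int_0^T\bar H_u\cdot(u-\bar u)\,ds.
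\]
The last term is nonnegative by \eqref{mp}.
\end{proof}

\begin{remark}
For $\Lambda=\delta_0$ and $f=g(s,x,u)$, Theorem \ref{suff} contains the sufficient condition of \cite{ZH}. Suppose now, in addition to (H1)--(H4), that $U$ is convex, $F$ is affine in $(x,u)$, $\psi$ and $f$ are convex in $(x,u,y,z)$, and $f_y\ge0$. Then every worst-case family has $\mu^-=0$ and satisfies the convexity hypotheses. In this case $\bar u$ is optimal if and only if \eqref{mp} holds for some worst-case family and reference law.
\end{remark}

\begin{thebibliography}{99}
\bibitem{BRK} H. Ben Gherbal, A. Redjil, O. Kebiri, The relaxed maximum principle for $G$-stochastic control systems with controlled jumps, arXiv:2111.01895.
\bibitem{Cl} F. H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.
\bibitem{DHP} L. Denis, M. Hu, S. Peng, Function spaces and capacity related to a sublinear expectation: application to $G$-Brownian motion paths, Potential Anal. 34 (2011) 139--161.
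\bibitem{DNS} Y. Dolinsky, M. Nutz, H. M. Soner, Weak approximation of $G$-expectations, Stochastic Process. Appl. 122 (2012) 664--675.
\bibitem{EK} N. El Karoui, D. H. Nguyen, M. Jeanblanc-Picqu\'e, Compactification methods in the control of degenerate diffusions: existence of an optimal control, Stochastics 20 (1987) 169--219.
\bibitem{Fan} K. Fan, Minimax theorems, Proc. Natl. Acad. Sci. USA 39 (1953) 42--47.
\bibitem{Ham} Y. Hamaguchi, Global maximum principle for optimal control of stochastic Volterra equations with singular kernels: an infinite dimensional approach, arXiv:2503.07514.
\bibitem{HJ} M. Hu, S. Ji, Stochastic maximum principle for stochastic recursive optimal control problem under volatility ambiguity, SIAM J. Control Optim. 54 (2016) 918--945.
\bibitem{HJPS} M. Hu, S. Ji, S. Peng, Y. Song, Backward stochastic differential equations driven by $G$-Brownian motion, Stochastic Process. Appl. 124 (2014) 759--784; numbering as in arXiv:1206.5889.
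\bibitem{LH} X. Li, M. Hu, Necessary and sufficient conditions for optimal control of coupled forward-backward stochastic control systems driven by $G$-Brownian motion, arXiv:2610.29494.
\bibitem{Peng} S. Peng, Nonlinear Expectations and Stochastic Calculus under Uncertainty, Springer, Berlin, 2019.
\bibitem{Pop} A. Popier, Backward stochastic Volterra integral equations with jumps in a general filtration, ESAIM Probab. Stat. 25 (2021) 133--203.
\bibitem{SWY} Y. Shi, T. Wang, J. Yong, Optimal control problems of forward-backward stochastic Volterra integral equations, Math. Control Relat. Fields 5 (2015) 613--649.
\bibitem{WY} T. Wang, J. Yong, Spike variations for stochastic Volterra integral equations, arXiv:2205.13486.
\bibitem{WZ} T. Wang, H. Zhang, Optimal control problems of forward-backward stochastic Volterra integral equations with closed control regions, SIAM J. Control Optim. 55 (2017) 2574--2602; numbering as in arXiv:1602.05661.
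\bibitem{WZh} T. Wang, M. Zheng, Singular backward stochastic Volterra integral equations in infinite dimensional spaces, arXiv:2312.04094.
\bibitem{Yong} J. Yong, Well-posedness and regularity of backward stochastic Volterra integral equations, Probab. Theory Relat. Fields 142 (2008) 21--77.
\bibitem{ZHb} B. Zhao, M. Hu, Backward stochastic Volterra integral equations driven by $G$-Brownian motion, arXiv:2512.23346.
\bibitem{ZH} B. Zhao, M. Hu, Optimal control problems of stochastic Volterra integral equations under volatility ambiguity, arXiv:2607.06139.
\bibitem{ZLH} B. Zhao, R. Li, M. Hu, Stochastic Volterra integral equations driven by $G$-Brownian motion, arXiv:2504.21293.
\end{thebibliography}
\end{document}
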